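# Step-Count Lower Bounds for Inertia-Linear Variational Integrators in Weighted Optimal Control, and the Moser–Veselov Exception

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rest-to-rest minimum-torque maneuvers on a compact connected semisimple Lie group when one torque component carries a weight $\kappa$. For discretizations with a uniform mesh and torques applied at the mesh points, we determine how fast the number of steps must grow with $\kappa$ for the optimal cost to converge, in the worst case over inertia, weighted axis and target. The scheme of Hussein, Leok, Sanyal and Bloch needs order $\kappa^{1/2}$ steps. On a group of rank at least two, such as $\mathsf{SU}(3)$, every analytic discrete Lagrangian that is linear in the inertia needs at least order $\kappa^{1/4}$ steps, and this exponent is attained. On $\mathsf{SO}(3)$ exactly one such Lagrangian, that of Moser and Veselov, always gives convergence uniform in $\kappa$. Exactly integrated Galerkin methods of degree $s$ in exponential coordinates on $\mathsf{SO}(3)$ need order $\kappa^{1/(4s)}$ steps. The lower bounds arise when the weighted axis is normal to an invariant hyperplane of Euler's equations.

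## I. Introduction

This paper concerns the limits of the discrete variational approach to minimum-torque attitude control. Hussein, Leok, Sanyal and Bloch [1], [2] obtain discrete equations of motion from a discrete Lagrange–d'Alembert principle and impose them as constraints. They argue that this gives more accurate optimal solutions than discretizing the equations of motion. They also propose extending the construction to other groups, including $\mathsf{SU}(m)$.

We examine both points on their rest-to-rest problem, with one change: the torque along a body axis $n$ is charged $\kappa$ times as much as the other components. The cost of [1] is the case $\kappa=1$. A large $\kappa$ models a weak actuator, and $\kappa=\infty$ a failed one. As in [1], the mesh is uniform and the torques act at the mesh points.

For special axes, the hyperplane $n^\perp$ is invariant under Euler's equations. Every asymmetric rigid body has two such planes, which go back to Hess [3]. Their invariance does not come from a symmetry, so the discrete Noether theorem does not protect them. If an integrator with step $h$ leaks momentum out of the hyperplane at order $h^p$, the optimizer must either pay about $\kappa h^{2p}$ to cancel the leak or choose another maneuver. We show that $\kappa^{1/(2p)}$ is the threshold for the number of steps.

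Our main result determines how large $p$ can be for analytic discrete Lagrangians that are linear in the inertia. This class contains the usual exponential and Cayley discretizations. On a compact semisimple group of rank at least two, the best worst-case value is $p=2$. On $\mathsf{SO}(3)$, the Lagrangian of Moser and Veselov [4] never leaks, and it is the only member of the class with this property.

For every asymmetric rigid body and either Hess plane, we also show that the scheme of [1] has $p=1$. Below the threshold, and on sufficiently fine meshes, it overestimates the cost more than fourfold on an open set of targets. Exactly integrated Galerkin methods [5] of degree $s$ in exponential coordinates have $p=2s$ there, so no degree removes the threshold. By contrast, a Runge–Kutta step for Euler's equations never leaks.

The convergence theory of Ober-Blöbaum, Junge and Marsden [6] treats a fixed problem and does not track weights. Lee, McClamroch and Leok [7] handle an unactuated direction whose momentum is conserved by Noether's theorem. It is well known that exact terminal constraints can obstruct convergence of discrete approximations [8], and that invariant torque planes obstruct controllability [9]. The contribution here is the sharp exponents and the classification of Lagrangians. The closest impossibility result we know is that of Ge and Marsden [10], which concerns exact energy conservation in the absence of further integrals. Our test inertias are Hess-type metrics of the kind studied by Jovanović [11]. We also use variational error analysis [12], decoupling motions [13], and the idea of Coron's return method [14].

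Section II collects facts about the continuous problem. Section III relates the leak to the number of steps and proves the classification. Section IV treats the scheme of [1] and the Galerkin methods.

## II. Continuous-Time Results

### A. Problem Formulation

Let $G$ be a compact connected semisimple matrix Lie group. We identify $\mathfrak g^*$ with $\mathfrak g$ through an $\mathrm{Ad}$-invariant inner product, so $\langle X,[Y,Z]\rangle=\langle[X,Y],Z\rangle$. Semisimplicity means that $\mathfrak g$ has trivial center. For $\mathfrak{so}(3)$ we use $\mathbb R^3$ with the cross product. We write $X\otimes Y$ for the operator $Z\mapsto\langle Y,Z\rangle X$.

The inertia $J$ is any symmetric positive definite operator on $\mathfrak g$, and $A=J^{-1}$. Fix a unit vector $n$, let $P=n^\perp$, and let $\Pi$ be the orthogonal projection onto $P$. For $\kappa\in[1,\infty]$ put
$$|\tau|_\kappa^2=|\Pi\tau|^2+\kappa\langle n,\tau\rangle^2,$$
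where $\kappa=\infty$ means that $\tau$ must lie in $P$.

**Problem II.1.** Minimize $\frac12\int_0^1|\tau|_\kappa^2\,dt$ subject to

1. the *dynamics*
$$\dot R=R\,(AM),\qquad \dot M=[M,AM]+\tau, \tag{1}$$
2. and the *boundary conditions* $R(0)=I$, $R(1)=R^*$, $M(0)=M(1)=0$.

Denote the infimum by $V^\kappa(R^*)$. Since $\langle M,[M,AM]\rangle=0$, we have $|M(t)|\le\int_0^t|\tau|$. By the Arzelà–Ascoli theorem, weak convergence of torques in $L^2$ implies uniform convergence of trajectories. Running a maneuver $\lambda$ times faster multiplies its cost by $\lambda^3$.

### B. Invariant Hyperplanes

Let $q(M)=\langle n,[M,AM]\rangle$. We call $P$ *invariant* if $q$ vanishes on $P$. In that case
$$q(M)=\langle n,M\rangle\,\ell(M) \tag{2}$$
for a linear form $\ell$, so torques in $P$ keep $M$ in $P$.

There are examples on every $G$. For $w\in P$ and $\sigma>0$, set
$$J=\Pi+\sigma\,\nu\otimes\nu,\qquad \nu=n-w. \tag{3}$$
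For $M\in P$, the vector $M+\langle w,M\rangle n$ is orthogonal to $\nu$. Hence
$$AM=M+\langle w,M\rangle n,\qquad [M,AM]=\langle w,M\rangle[M,n]\in P. \tag{4}$$

On $\mathsf{SO}(3)$, $2q$ is the derivative of $\langle AM,M\rangle$ under rotation about $n$. Thus $P$ is invariant exactly when $\langle AM,M\rangle$ is constant on its unit circle, and then $J$ is a positive multiple of (3). For an asymmetric body, $A=\mathrm{diag}(a_1,a_2,a_3)$ with $a_1>a_2>a_3$, this gives the two *Hess planes*
$$n\parallel\big(\sqrt{a_1-a_2},\,0,\,\pm\sqrt{a_2-a_3}\big).$$
For these planes $w\ne0$, because $n$ is not a principal axis.

### C. Regular Maneuvers

The end-point map sends a torque to $(R(1),M(1))$. We regard it as a map into $G\times P$ when $\kappa=\infty$ and $P$ is invariant, and into $G\times\mathfrak g$ otherwise. A torque is *regular* if the derivative of this map is onto.

**Lemma II.1.** *For every $R^*$, the value $V^\kappa(R^*)$ is finite and equals the infimum over regular torques. In particular, $V^\kappa$ is upper semicontinuous.*

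**Proof.** The trace of $q|_P$ is $\mathrm{tr}(A\,\mathrm{ad}_n)=0$, so $q|_P$ is zero or indefinite. In either case $P$ has a basis $m_1,\dots,m_r$ with $q(m_j)=0$.

If $m\in P$ and $q(m)=0$, then $M=\alpha(t)m$ is produced by the torque $\dot\alpha m-\alpha^2[m,Am]\in P$. When $\alpha$ vanishes at both ends, this is a rest-to-rest *slew*. It multiplies $R$ on the right by $\exp\big((\int\alpha)Am\big)$.

The hyperplane $AP$ has normal $Jn$, which is not central. We may therefore assume $[Am_1,Jn]\ne0$. For small $\epsilon\neq0$, the element $g=\exp(\epsilon Am_1)$ then satisfies $AP+\mathrm{Ad}_gAP=\mathfrak g$. A sequence of slews produces
$$\prod_j\exp(\beta_jAm_j)\cdot g\cdot\prod_j\exp(\gamma_jAm_j)\cdot g^{-1}.$$
At $\beta=\gamma=0$ this is a loop of cost $O(\epsilon^2)$. Varying $\beta$ and $\gamma$ gives every attitude variation, with zero terminal momentum. The attitudes reachable from rest to rest thus form an open subgroup, which must be $G$.

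End the loop with an interval at rest. Varying the torque there gives every terminal momentum variation in $P$, and every one in $\mathfrak g$ if $\kappa<\infty$. The loop is then regular, except possibly when $\kappa=\infty$ and $q|_P$ is indefinite.

In that case choose $m\in P$ with $q(m)=0$ and $dq_m|_P\ne0$, and insert a small slew along $m$ and its reverse. During this slew we can prescribe $\Pi\,\delta M$ freely. The remaining component $\delta y=\langle n,\delta M\rangle$ obeys
$$\delta\dot y=\alpha\,dq_m(\Pi\,\delta M)+\alpha\,dq_m(n)\,\delta y.$$
Hence its terminal value can be made nonzero, and the loop is regular.

Finally, speed up any maneuver slightly and append a regular loop whose cost, after rescaling to the remaining time, is small. The result is regular and has nearly the same cost. Upper semicontinuity follows because the end-point map is open at a regular torque. ∎

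### D. A Problem with One More Constraint

Suppose $P$ is invariant, and let $f\ne0$ be a homogeneous polynomial on $P$ of degree at least three. Let $W(R^*)$ be the value of Problem II.1 with $\kappa=\infty$ and the added constraint
$$\int_0^1f(M(t))\exp\Big(\int_t^1\ell(M)\Big)dt=0. \tag{5}$$
Choose a unit vector $m\in P$ with $f(m)\ne0$. Put $R_\epsilon=\exp(\epsilon Am)$ and
$$\rho_0=\frac1{12}\inf\Big\{\int_0^1|\dot x|^2:\ x\in H_0^1([0,1],P),\ \int_0^1x=m,\ \int_0^1f(x)=0\Big\}. \tag{6}$$
The infimum is attained if it is finite. Without the last constraint, the unique minimizer is $6t(1-t)m$, with value $12$. This function violates the last constraint, so $\rho_0>1$.

**Lemma II.2.** *If $1<\rho<\rho_0$, then $W(R_\epsilon)>\rho V^\infty(R_\epsilon)$ for all small $\epsilon>0$.*

**Proof.** The slew with $\alpha=6\epsilon t(1-t)$ gives $V^\infty(R_\epsilon)\le6\epsilon^2+O(\epsilon^4)$. If the claim fails along a sequence $\epsilon\to0$, there are maneuvers satisfying (5) with cost at most $(6\rho+o(1))\epsilon^2$.

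For these maneuvers, $x_\epsilon=M/\epsilon$ is bounded and $\dot x_\epsilon=\tau/\epsilon+O(\epsilon)$. A subsequence converges weakly in $H^1_0$, and uniformly, to some $x$ with $\int|\dot x|^2\le12\rho$. From $R(1)=I+\epsilon A\int x_\epsilon+O(\epsilon^2)$ we get $\int x=m$. Dividing (5) by $\epsilon^{\deg f}$ gives $\int f(x)=0$. This contradicts $\rho<\rho_0$. ∎

## III. Discrete-Time Results

### A. Problem Formulation

A *scheme* is a pair of analytic maps $\Gamma$ into $G$ and $\Psi$ into $\mathfrak g$, defined on a small ball about $0\in\mathfrak g$, such that
$$\Gamma(x)=I+Ax+O(|x|^2),\qquad\Psi(x)=x+[x,Ax]+O(|x|^3). \tag{7}$$
Let $h=1/N$. We use the boundary conditions of [1] and multiply the cost used there by $h$.

**Problem III.1.** Minimize $\frac h2\sum_{k=1}^{N-1}|\tau_k|_\kappa^2$ subject to

1. the *discrete dynamics*, for $k=1,\dots,N-1$,
$$\bar M_k=M_{k-1}+h\tau_k,\qquad hM_k=\Psi(h\bar M_k),\qquad R_{k+1}=R_k\Gamma(h\bar M_k),$$
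2. and the *boundary conditions* $R_0=R_1=I$, $R_N=R^*$, $M_0=M_{N-1}=0$.

Denote the infimum by $V_N^\kappa(R^*)$. It is $+\infty$ if the problem is infeasible.

Suppose $P$ is invariant and $\langle n,\Psi(x)\rangle$ does not vanish identically on $P$. By (7), its lowest-order term $f$ on $P$ has degree $p+2$ with $p\ge1$. We call $p$ the *leak order*. In all other cases, including non-invariant $P$, we set $p=\infty$.

### B. The Number of Steps

We identify a discrete torque with the step function equal to $\tau_k$ on $[(k-1)h,kh)$ and to zero on the last interval.

**Lemma III.1.** *Let discrete torques converge weakly in $L^2$ to $\tau$ as $N\to\infty$. Then the discrete trajectories exist for large $N$ and converge uniformly to the solution of (1). If also $p<\infty$, $M_{N-1}=0$, and the $n$-components of the torques are $o(h^p)$ in $L^2$, then the limit satisfies (5).*

**Proof.** Let $B$ bound $\sum h|\tau_k|$. By (7), $|\Psi(x)|\le|x|(1+C|x|^2)$. For large $N$, induction gives
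$$|M_k|\le(1+4CB^2h^2)^k\sum_{j\le k}h|\tau_j|\le2B,$$
and likewise $|\bar M_k|\le2B$. Therefore
$$M_k-M_{k-1}=h\tau_k+h[\bar M_k,A\bar M_k]+O(h^2),\qquad R_{k+1}-R_k=hR_k(A\bar M_k)+O(h^2),$$
and $\bar M_k-M_{k-1}=O(h^{1/2})$. The linear interpolants are bounded in $H^1$, and every uniform limit solves (1). This proves the first claim.

For the second claim, (2) and (7) give
$$\langle n,\Psi(x)\rangle=\big(1+\ell(x)+O(|x|^2)\big)\langle n,x\rangle+f(\Pi x)+O(|x|^{p+3}).$$
Thus $y_k=\langle n,M_k\rangle$ satisfies
$$y_k=\big(1+h\ell(\bar M_k)+O(h^2)\big)\big(y_{k-1}+h\langle n,\tau_k\rangle\big)+h^{p+1}f(\Pi\bar M_k)+O(h^{p+2}).$$
Solving this recursion from $y_0=0$ shows that $h^{-p}y_{N-1}$ tends to the left side of (5). ∎

**Theorem III.1.** *Fix $J$, $n$, and a scheme of leak order $p$.*

*(a) Let $\kappa_N\in[1,\infty]$ satisfy $\kappa_N=o(N^{2p})$, with no condition if $p=\infty$. Then $V_N^{\kappa_N}(R^*)-V^{\kappa_N}(R^*)\to0$ for every $R^*$.*

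*(b) Let $p<\infty$, let $1<\rho<\rho_0$ with $\rho_0$ as in (6), and let $\epsilon>0$ be small. There are constants $\beta,C>0$ and a neighborhood $U$ of $R_\epsilon$ such that*
$$V_N^\kappa>\beta>\rho V^\kappa\quad\text{on }U,\qquad\text{whenever } N\ge C\text{ and }\kappa\ge CN^{2p}.$$

This is what we mean by saying that a scheme *needs order $\kappa^{1/(2p)}$ steps*. When $p=\infty$, convergence is uniform in $\kappa\in[1,\infty]$.

**Proof.** (a) Passing to a subsequence, assume $\kappa_N\to\kappa\in[1,\infty]$. Weak compactness and lower semicontinuity of the cost give $\liminf V^{\kappa_N}\ge V^\kappa$. With Lemma III.1 they also give $\liminf V_N^{\kappa_N}\ge V^\kappa$. Moreover $\limsup V^{\kappa_N}\le V^\kappa$, by comparing costs if $\kappa<\infty$ and by monotonicity otherwise. It remains to bound $V_N^{\kappa_N}$ from above.

Take a regular, nearly optimal torque for $V^\kappa$. Embed it in an affine family $\tau_z$ on which the end-point map $E(z)$ is a local diffeomorphism at $z=0$. Let $E_N(z)$ be the discrete end point produced by the cell averages of $\tau_z$. By Lemma III.1, $E_N\to E$ uniformly on a small closed ball.

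Brouwer's theorem, applied to $z\mapsto z-E^{-1}(E_N(z))$, gives a point of the ball with $E_N(z)=(R^*,0)$ for large $N$. Averaging does not increase the cost, and the ball is arbitrarily small. This proves the bound whenever $E_N$ and $E$ take values in the same space.

The only other case is $\kappa=\infty$ with $p<\infty$. Here we add $-h^{-1}y_{k-1}n$ to $\tau_k$. Then $\bar M_k\in P$, and the preceding argument applies to the scheme $(\Gamma,\Pi\Psi)$ on $P$. The condition $\Pi M_{N-1}=0$ forces $\bar M_{N-1}=0$, and hence $M_{N-1}=0$. Since $y_k=O(h^{p+1})$, the added torques cost $O(\kappa_Nh^{2p})\to0$.

(b) By Lemma II.2, we can choose $\beta$ with $\rho V^\infty(R_\epsilon)<\beta<W(R_\epsilon)$. Lemma II.1 gives $\rho V^\kappa\le\rho V^\infty<\beta$ near $R_\epsilon$.

Suppose no $U$ and $C$ work. Then there are discrete maneuvers with $N\to\infty$, $\kappa h^{2p}\to\infty$, targets tending to $R_\epsilon$, and costs at most $\beta+o(1)$. The $n$-components of their torques are $O(\kappa^{-1/2})=o(h^p)$ in $L^2$. By Lemma III.1, a weak limit is admissible for $W(R_\epsilon)$ and costs at most $\beta$. This is a contradiction. ∎

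**Remark III.1.** For finite $\kappa$, exact alignment of the axis is not needed in (b). Replacing $n$ by $n'$ changes $|\tau|_\kappa$ by a factor within $1\pm\sqrt\kappa\,|n-n'|$. A gap therefore persists for all axes within a small multiple of $\kappa^{-1/2}$ of $n$.

**Remark III.2.** If $\Psi$ is a Runge–Kutta step for $\dot M=[M,AM]$, all its stages remain in any invariant $P$. With $\Gamma(x)=\exp(Ax)$, such a scheme has $p=\infty$ on every $G$.

### C. The Discrete Lagrange–d'Alembert Principle and the Leak Order

A *discrete Lagrangian* is an analytic function $L$ near $I\in G$ with $L(e^\xi)=\frac12\langle J\xi,\xi\rangle+O(|\xi|^3)$. Put $g_k=R_k^{-1}R_{k+1}$ and $\delta R_k=R_kW_k$. The discrete Lagrange–d'Alembert principle is
$$\delta\sum_kh^{-1}L(g_k)+h\sum_k\langle\tau_k,W_k\rangle=0.$$
Define $\Phi$ by $\langle\Phi(g),X\rangle=\frac d{dt}L(e^{tX}g)\big|_{t=0}$. Since $\delta g_k=-W_kg_k+g_kW_{k+1}$, the principle gives
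$$\Phi(g_k)=\mathrm{Ad}_{g_{k-1}^{-1}}\Phi(g_{k-1})+h^2\tau_k.$$
These are the dynamics of Problem III.1 for the scheme
$$\Gamma=\Phi^{-1},\qquad\Psi(x)=\mathrm{Ad}_{\Gamma(x)^{-1}}x,$$
where the inverse of $\Phi$ is taken near $I$.

The *exact* discrete Lagrangian $L^E(g)$ is the action of the short free motion from $I$ to $g$ in unit time. Its map $\Psi$ is the time-one flow of Euler's equations [12], so it has $p=\infty$.

**Lemma III.2.** *Let $P$ be invariant and let $\tilde L$ have $p=\infty$. Suppose $(L-\tilde L)(e^\xi)=D(\xi)+O(|\xi|^{d+1})$, with $D$ homogeneous of degree $d\ge3$. Then $L$ has $p\ge d-2$. Equality holds exactly when the derivative of $M\mapsto D(AM)$ in the direction $[n,M]$ does not vanish identically on $P$.*

**Proof.** We have $(\Phi-\tilde\Phi)(e^\xi)=\nabla D(\xi)+O(|\xi|^d)$. Inversion gives
$$\log\Gamma(x)-\log\tilde\Gamma(x)=-A\nabla D(Ax)+O(|x|^d).$$
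Hence $\Psi(x)-\tilde\Psi(x)=[A\nabla D(Ax),x]+O(|x|^{d+1})$. For $x\in P$ we obtain
$$\langle n,\Psi(x)\rangle=-\langle\nabla(D\circ A)(x),[n,x]\rangle+O(|x|^{d+1}).\qquad∎$$

The *Galerkin Lagrangian* $L^{(s)}(e^\xi)$ is the local minimum of the action over curves $e^{\zeta(t)}$, where $\zeta$ is a small polynomial of degree at most $s$ with $\zeta(0)=0$ and $\zeta(1)=\xi$. It is analytic by the implicit function theorem. In particular, $L^{(1)}(e^\xi)=\frac12\langle J\xi,\xi\rangle$.

Write the free motion from $I$ with initial velocity $\Omega$ as $e^{\zeta^E(t)}$, where
$$\zeta^E(t)=\sum_{j\ge1}t^jZ_j(\Omega).$$
Each $Z_j$ is homogeneous of degree $j$, with $Z_1(\Omega)=\Omega$ and $Z_2(\Omega)=\frac12A[J\Omega,\Omega]$.

**Lemma III.3.** *There are constants $c_s>0$, with $c_1=1/6$, such that*
$$(L^{(s)}-L^E)(e^\xi)=c_s\langle JZ_{s+1}(\xi),Z_{s+1}(\xi)\rangle+O(|\xi|^{2s+3}).$$

**Proof.** Let $\eta$ vanish at both ends and be $O(|\xi|)$ in $C^1$. The first variation of the action vanishes at $\zeta^E$. By Taylor's formula and Poincaré's inequality, the action of $\zeta^E+\eta$ is
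$$L^E+\tfrac12\big(1+O(|\xi|)\big)\int_0^1\langle J\dot\eta,\dot\eta\rangle.$$
Over Galerkin curves, the minimum of the last integral is the squared distance from $\dot\zeta^E$ to the polynomials of degree less than $s$. The end conditions cause no loss, since orthogonal projection preserves the mean.

Modulo those polynomials, $\dot\zeta^E=(s+1)t^sZ_{s+1}(\xi)+O(|\xi|^{s+2})$. Thus $c_s$ is $\frac12(s+1)^2$ times the squared $L^2$ distance from $t^s$ to them. For $s=1$ that squared distance is $1/12$. ∎

The case $s=1$ reads
$$L^E(e^\xi)=\tfrac12\langle J\xi,\xi\rangle-\tfrac1{24}\langle A[J\xi,\xi],[J\xi,\xi]\rangle+O(|\xi|^5). \tag{8}$$

### D. Lagrangians Linear in the Inertia

We call $L$ *linear in the inertia* if
$$L(e^\xi)=\mathrm{tr}\big(JS(\xi)\big),\qquad S(\xi)=\tfrac12\,\xi\otimes\xi+O(|\xi|^3),$$
where $S$ is analytic, takes symmetric values, and does not depend on $J$. No conjugation invariance or time-reversal symmetry is assumed. Let $p(L)$ be the least leak order over all $J$ and $n$.

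On $\mathfrak{so}(3)$, let $(r_0,r)$ be the unit quaternion of $g=e^\xi$, so that $r=\sin(|\xi|/2)\,\xi/|\xi|$. The Moser–Veselov Lagrangian is
$$L^{MV}(g)=2\langle Jr,r\rangle.$$
On $\mathsf{SO}(3)$ this equals $\mathrm{tr}((I-g)J_d)$ with $J_d=\frac12\mathrm{tr}(J)I-J$.

The classification rests on the following algebraic fact.

**Lemma III.4.** *Let $T$ be a homogeneous polynomial map of degree $d\ge3$ from $\mathfrak g$ to the symmetric operators, and let $c\in\mathbb R$, with $c=0$ unless $d=4$. Suppose that for every $n$ and every inertia (3), the function*
$$M\mapsto\mathrm{tr}\big(JT(AM)\big)+c\,\langle w,M\rangle^2|[n,M]|^2$$
*has zero derivative in the direction $[n,M]$ throughout $P$. If $c=0$, then $T=0$. If $c\neq0$, then $\mathfrak g\cong\mathfrak{so}(3)$.*

**Proof.** Put $t=\langle w,M\rangle$ and $\xi=AM=M+tn$, which does not depend on $\sigma$. The function in the statement is $\chi(M,t)+\sigma\langle T(\xi)\nu,\nu\rangle$, where
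$$\chi(M,t)=\mathrm{tr}\big(\Pi T(M+tn)\big)+ct^2|[n,M]|^2.$$
Since $\sigma$ is arbitrary, each of the two terms has zero derivative.

*Step 1.* Fix any $\nu\ne0$ and let $\phi(\xi)=\langle T(\xi)\nu,\nu\rangle$. For each unit $n$ with $\langle n,\nu\rangle\ne0$, the vector $\nu/\langle n,\nu\rangle$ has the form $n-w$ with $w\in P$. The corresponding $A$ maps $P$ onto $\nu^\perp$ by
$$X\mapsto X-\frac{\langle\nu,X\rangle}{\langle\nu,n\rangle}\,n.$$
Since $[n,M]=[n,\xi]$, the hypothesis gives
$$\langle\nu,n\rangle\,d\phi_\xi([n,\xi])=\langle\nu,[n,\xi]\rangle\,d\phi_\xi(n)\qquad(\xi\in\nu^\perp).$$
By continuity and homogeneity, this holds for all $n$. For $n,\xi\in\nu^\perp$ it becomes
$$\langle n,[\xi,\nu]\rangle\,d\phi_\xi(n)=0.$$
The first factor is a nonzero polynomial on $\nu^\perp\times\nu^\perp$, because $\nu$ is not central. The second factor therefore vanishes identically there. Taking $n=\xi$ gives $\phi=0$ on $\nu^\perp$.

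Thus the quadratic form $T(\xi)$ vanishes on $\xi^\perp$. For each $\xi\ne0$ there is then a vector $b(\xi)$ with
$$T(\xi)=\tfrac12\big(\xi\otimes b(\xi)+b(\xi)\otimes\xi\big).$$
Put $\psi(\xi)=\mathrm{tr}\,T(\xi)=\langle\xi,b(\xi)\rangle$.

*Step 2.* With $M'=[n,M]$, the hypothesis on the first term is
$$\partial_M\chi(M,t)\,M'+\langle w,M'\rangle\,\partial_t\chi(M,t)=0.$$
If $M'\ne0$, then $M$ and $M'$ are nonzero orthogonal vectors in $P$. Hence $t=\langle w,M\rangle$ and $\langle w,M'\rangle$ can be chosen independently, and $\partial_t\chi=0$. Such $M$ are dense in $P$, so $\chi(M,t)=\chi(M,0)$ everywhere. Since $n$ is arbitrary, all nonzero orthogonal vectors $X,Y$ satisfy
$$\langle X,b(X+Y)\rangle=\psi(X)-c\,|[X,Y]|^2. \tag{9}$$

*Step 3.* Add (9) to the same identity with $X$ and $Y$ exchanged. For orthonormal $e_1,e_2$ and $0<\theta<\pi/2$, we get
$$\psi(e_1\cos\theta+e_2\sin\theta)=\psi(e_1)\cos^d\theta+\psi(e_2)\sin^d\theta-2c\,|[e_1,e_2]|^2\cos^2\theta\sin^2\theta.$$
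The right side has zero derivative at $\theta=0$. Hence $\psi$ equals a constant $\psi_0$ on the unit sphere. At $\theta=\pi/4$ we find
$$(1-2^{1-d/2})\,\psi_0=-\tfrac c2\,|[e_1,e_2]|^2.$$

If $c=0$, then $\psi=0$. Applying (9) with $X=\langle e,\xi\rangle e$ and $Y=\xi-X$ gives $\langle e,b(\xi)\rangle=0$ for a dense set of unit vectors $e$. Hence $T=0$.

If $c\ne0$, then $|[e_1,e_2]|$ is the same for all orthonormal pairs. It is nonzero because $\mathfrak g$ is not abelian. No two independent elements commute, so $\mathfrak g$ has rank one and is $\mathfrak{so}(3)$. ∎

We can now prove the main result.

**Theorem III.2.** *Let $L$ be linear in the inertia.*

*(a) If $G$ has rank at least two, then $p(L)\le2$, with equality for $L^{(1)}$. Thus $L$ needs at least order $\kappa^{1/4}$ steps for some $J$ and $n$, and the exponent $1/4$ is best possible.*

*(b) If $\mathfrak g=\mathfrak{so}(3)$, then $p(L)=\infty$ if and only if $L=L^{MV}$ near $I$. Thus $L^{MV}$ is the only such Lagrangian whose optimal costs converge uniformly in $\kappa$ for all $J$, $n$ and $R^*$. If $S-S^{MV}$ begins at degree $d$, then $p(L)=d-2$.*

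*Whenever $p(L)$ is finite, it is attained by inertias (3) with $w\neq0$ that are arbitrarily close to the identity operator.*

**Proof.** (a) Let $S_j$ be the term of degree $j$ in $S$. We compare $L$ with $L^E$ using (8) and Lemma III.2.

If $S_3\ne0$, Lemma III.4 with $T=S_3$ and $c=0$ gives an inertia (3) with $p=1$.

If $S_3=0$, then $p\ge2$ for all $J$ and $n$. By (4) and (8), the quartic term of $L-L^E$ at $\xi=AM$, for an inertia (3), is
$$\mathrm{tr}\big(JS_4(AM)\big)+\tfrac1{24}\langle w,M\rangle^2|[n,M]|^2.$$
Since $\mathfrak g\not\cong\mathfrak{so}(3)$, Lemma III.4 gives an inertia (3) with $p=2$. This case includes $L^{(1)}$.

(b) We first show that $L^{MV}$ never leaks. Multiplying $g$ by $e^{tX}$ on the left changes $r$ at the rate $\frac12(r_0X+X\times r)$. On the right, the rate is $\frac12(r_0X-X\times r)$. With $z=Jr$, it follows that
$$x=\Phi(g)=2\big(r_0z-[z,Az]\big),\qquad\Psi(x)=2\big(r_0z+[z,Az]\big).$$
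If $P$ is invariant, (2) gives
$$\langle n,x\rangle=2\langle n,z\rangle\big(r_0-\ell(z)\big),\qquad\langle n,\Psi(x)\rangle=2\langle n,z\rangle\big(r_0+\ell(z)\big).$$
Near $I$ the last factors are nonzero. Hence $x\in P$ implies $\Psi(x)\in P$, and $p(L^{MV})=\infty$.

If $L\ne L^{MV}$, let $T$ be the lowest-order term of $S-S^{MV}$, of degree $d\ge3$. Lemma III.2 with $\tilde L=L^{MV}$ and Lemma III.4 with $c=0$ give $p(L)=d-2$.

In both parts, the derivative tested in Lemma III.2 is a polynomial in $(w,\sigma)$ for fixed $n$ and $M$. If it is nonzero somewhere, it is nonzero at points with $w\ne0$ arbitrarily close to $(0,1)$. The statements about the number of steps follow from Theorem III.1. ∎

**Corollary III.1.** *Suppose $L$ is linear in the inertia and its map $\Psi$ conserves $\langle AM,M\rangle$ for every $J$. Then $\mathfrak g\cong\mathfrak{so}(3)$ and $L=L^{MV}$ near $I$.*

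**Proof.** The map $\Psi$ also conserves $|M|$. For an inertia (3), with $y=\langle n,M\rangle$,
$$\langle AM,M\rangle-|M|^2=y\,\big(2\langle w,M\rangle+(\langle An,n\rangle-1)y\big).$$
Let $x\in P$ with $\langle w,x\rangle\ne0$. At $M=\Psi(\epsilon x)$ the left side vanishes, while the second factor is nonzero for small $\epsilon\ne0$. So $y=0$. By analyticity, $p=\infty$ whenever $w\ne0$, and Theorem III.2 applies. ∎

**Remark III.3.** The energy-conserving Moser–Veselov scheme on $\mathsf{SO}(m)$, $m\ge4$, does not contradict the corollary. It is defined only for inertias of the special form $\xi\mapsto J_d\xi+\xi J_d$.

## IV. Results for Particular Integrators

Multiplying $J$ by a constant multiplies all costs in this section by its square. For a Hess plane we may therefore assume (3) with $w\ne0$.

### A. The Scheme of Hussein, Leok, Sanyal and Bloch

The discrete dynamics of [1] are
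$$g_k=\exp(hAM_k),\qquad M_k=\mathrm{Ad}_{g_k^{-1}}(M_{k-1}+h\tau_k).$$
In our notation,
$$\Psi^{-1}(z)=e^{\mathrm{ad}_{Az}}z,\qquad\Gamma(x)=\exp(A\Psi(x)).$$
Every solution has $|M_k|=|\bar M_k|$. At bounded cost and large $N$, only the branch near zero occurs, so our restriction to a small ball loses nothing.

This is not the scheme of $L^{(1)}$. The variation $g_k\exp(\epsilon h\,\delta\Omega_k)$ used in [1] omits the derivative of the exponential map, and the omission lowers the leak order.

**Theorem IV.1.** *On any $G$, the scheme of [1] has $p=1$ for every inertia (3) with $w\ne0$. For every asymmetric body on $\mathsf{SO}(3)$ and either Hess plane, Theorem III.1(b) holds with $m=w/|w|$ and $\rho=4$.*

**Proof.** Let $x\in P$ and $z=\Psi(x)$. Then $\langle n,z\rangle=O(|x|^3)$, so $q(z)=O(|x|^4)$ by (2). Expanding $\langle n,\Psi^{-1}(z)\rangle=0$ and using (4) gives
$$f(x)=-\tfrac12\langle n,[Ax,[Ax,x]]\rangle=-\tfrac12\langle w,x\rangle\,|[n,x]|^2.$$
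This polynomial is nonzero, so $p=1$.

On $\mathsf{SO}(3)$, write $x=ue+vm$ with $e,m$ an orthonormal basis of $P$. The constraints in (6) imply
$$\int v=1,\qquad\int v(u^2+v^2)=0.$$
Let $v_\pm$ be the positive and negative parts of $v$. Put $a=\int v_-$ and $K=\int(\dot u^2+\dot v^2)$. We bound $K$ in two ways.

A nonnegative $\varphi\in H_0^1$ that is positive on a set of measure $\lambda$ satisfies $\int\dot\varphi^2\ge12(\int\varphi)^2/\lambda^3$. This follows from the bound on each component interval and the Cauchy–Schwarz inequality. Applying it to $v_\pm$ and using Hölder's inequality gives
$$\frac K{12}\ge\big(\sqrt{1+a}+\sqrt a\big)^4. \tag{10}$$

Next, Jensen's inequality and the bound $\max|\varphi|^2\le\frac14\int|\dot\varphi|^2$, for $\varphi=(u,v_-)$, give
$$(1+a)^3\le\int v_+^3\le\int v_-(u^2+v_-^2)\le\frac a4\int(\dot u^2+\dot v_-^2).$$
Thus $a>0$. Since $\int\dot v_+^2\ge12$, we obtain
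$$\frac K{12}\ge1+\frac{(1+a)^3}{3a}. \tag{11}$$
For $a\ge1/7$, the right side of (10) exceeds $4.3$. For $a\le1/7$, so does that of (11). Hence $\rho_0>4$. ∎

For example, take $J=\mathrm{diag}(3,4,6)$, and allow only the torque axes $(0,1,0)$ and $(1,0,-1)$. Let $R^*$ be any sufficiently small nonzero rotation about $(2,0,-1)$. On all sufficiently fine meshes, the scheme of [1] reports more than four times the true optimal cost. The Moser–Veselov scheme and the explicit Euler method both converge to the true cost.

### B. Galerkin Integrators

For $s\ge2$, the Lagrangian $L^{(s)}$ depends nonlinearly on $J$, so Theorem III.2 does not apply to it. Its leak order can still be found exactly.

**Theorem IV.2.** *For every $s\ge1$, the Lagrangian $L^{(s)}$ has $p\ge2s$ for all $J$ and $n$. For every asymmetric body on $\mathsf{SO}(3)$ and either Hess plane, it has $p=2s$, and so needs order $\kappa^{1/(4s)}$ steps.*

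**Proof.** The first claim follows from Lemmas III.2 and III.3. For the second, we must show that $\langle JZ_{s+1}(AM),Z_{s+1}(AM)\rangle$ is not constant on the unit circle of $P$.

Let $m=w/|w|$, and let $e\in P$ be a unit vector orthogonal to $m$. By (4), $M=e$ is a steady rotation with $Ae=e$, so $Z_{s+1}(Ae)=0$. It suffices to show that $Z_{s+1}\circ A$ has nonzero derivative at $e$ in the direction $m$.

Linearizing (4) gives $\delta M=m\exp(\lambda t)$ with $\lambda=\pm|w|\ne0$. Identify $e^\perp$ with $\mathbb C$ so that the cross product with $e$ is multiplication by $i$. The vector $b=Am$ is then a nonzero complex number. The attitude variation $\eta=R^{-1}\delta R$ satisfies
$$\dot\eta+i\eta=b\exp(\lambda t),\qquad\eta(0)=0.$$
The derivative of the exponential map at $te$ gives $\eta=\frac{1-\exp(-it)}{it}\,\delta\zeta^E$. Solving, we find
$$\delta\zeta^E(t)=\frac b{\lambda+i}\left[\frac t2\cot\frac t2\,\big(\exp(\lambda t)-1\big)+\frac{it}2\big(\exp(\lambda t)+1\big)\right].$$
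The coefficient of $t^{s+1}$ in the bracket has imaginary part $\lambda^s/(2\,s!)\ne0$. The coefficient of $t^{s+1}$ in $\delta\zeta^E$ is the required derivative, and it is therefore nonzero. ∎

**Remark IV.1.** The theorem also holds with any quadrature rule of sufficiently high degree of exactness. The Taylor terms of the integrand up to degree $2s+2$ in the coefficients of $\zeta$ are polynomials in $t$, and they determine $L^{(s)}$ to that degree.

## V. Conclusion

We determined how the number of steps must grow with a torque weight $\kappa$ in rest-to-rest optimal control on compact semisimple groups, for torques applied at the points of a uniform mesh. The scheme of [1] needs order $\kappa^{1/2}$ steps in the worst case. Among analytic discrete Lagrangians linear in the inertia, the exponent can be lowered to $1/4$, and no further when the rank is at least two. In rank one, the Moser–Veselov Lagrangian is the only member of that class that removes the dependence on $\kappa$.

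The lower bounds are worst-case statements, attained at or near invariant hyperplanes. They do not cover methods with independent torques at internal stages, and Theorem IV.2 does not cover low-order quadrature. Those two cases, and the corresponding classification on $\mathsf{SE}(3)$, are left open here.
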